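\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\etr}{\operatorname{etr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\qd}[1]{[\![#1]\!]}
\title{Distribution of the interior eigenvalues of a beta $F$-matrix\\ with fractional degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}
In this paper, the eigenvalues $q_1\ge\dots\ge q_m$ of a real, complex or quaternion $F$-matrix are studied for real degrees of freedom $n,p>0$, including values at which neither of the two Wishart matrices exists. Their distribution functions continue analytically to $n+p>m-1$. In this range, with $n+p>m$ in the real case, we prove that the eigenvalues $q_j$ with $m-p<j<n+1$ still have a joint probability density, for all positive definite covariance matrices. For any other index, the continued distribution function is either constant or unbounded as the covariance varies. The proof uses a maximum principle for a parabolic equation whose time variable measures a gap in the spectrum.

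\section{Introduction}
Let $A$ and $B$ be independent $m\times m$ Wishart matrices with $n$ and $p$ degrees of freedom. The roots $q_1\ge\dots\ge q_m$ of $|A-qB|=0$ are the eigenvalues of an $F$-matrix, on which the classical tests for mean vectors and covariance matrices are based. In the nonsingular real case, Khatri~\cite{Khatri} gave the density of $q_1$, and Chikuse~\cite{Chikuse} expressed its distribution function by ${}_2F_1$ of a matrix argument. Hashiguchi et al.~\cite{HTT} evaluated that function through the differential equations of Muirhead~\cite{Muirhead}. Dubbs and Edelman~\cite{DE} treated general $\beta$.

Singular Wishart and beta matrices were studied by Uhlig~\cite{Uhlig}, and doubly singular beta matrices by D\'iaz-Garc\'ia and Guti\'errez-J\'aimez~\cite{DG}. Shimizu and Hashiguchi~\cite{SH} obtained the distribution of $q_1$ for integers $p\ge m>n$, using the heterogeneous hypergeometric functions of \cite{SH1}. Their formula turns out to be the same analytic function of $(n,p)$ as the nonsingular one. However, Gindikin~\cite{Gindikin} showed that a Wishart matrix exists only for degrees of freedom in $\{0,\dots,m-1\}\cup(m-1,\infty)$. At the other real values its continued density is not even a signed measure (Sokal~\cite{Sokal}).

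It is therefore natural to ask whether the eigenvalue formulas describe random variables between the singular cases. Khatri's series, quoted in \cite[(15)]{HTT}, suggests this for $q_1$ when $p>m-1$, since its terms are positive for all $n>0$. When both $n$ and $p$ are fractional and below $m-1$, there is no matrix left to condition on.

In this paper, we show that the indices $j$ that survive are exactly those with
\[
n>j-1,\qquad p>m-j,
\]
and that these eigenvalues exist jointly. We assume $n+p>m-1$, and for the existence statement in the real case, $n+p>m$. For example, if $m=10$ and $n=p=6.5$, then $(q_4,q_5,q_6,q_7)$ has a probability law although $A$ and $B$ have none.

In Section~2, the analytic continuation is constructed. In Section~3, we prove that certain integrals over spectra with a gap remain nonnegative under this continuation. Their differential equation is of the type studied by Nagoya~\cite{Nagoya} and Langmann and Takemura~\cite{LT}, and our treatment of products of characteristic polynomials follows Kaneko~\cite{Kaneko}. The existence theorem and its converse are given in Section~4, and a numerical example in Section~5.

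\section{Riesz distributions and the continued expectation $\E_{n,p}$}
Matrices are real, complex or quaternion for $\beta=1,2,4$. Put
\[
\theta=\beta/2,\qquad d_m=(m-1)\theta+1,\qquad
\Gamma_m(a)=\pi^{m(m-1)\theta/2}\prod_{i=0}^{m-1}\Gamma(a-i\theta).
\]
Then
\begin{equation}\label{gam}
\Gamma_m(a)=\pi^{l(m-l)\theta}\,\Gamma_{m-l}(a)\,\Gamma_l(a-(m-l)\theta).
\end{equation}
We write $|X|$ for the \emph{absolute} determinant $|\det_{\mathbb R}X|^{1/\beta}$, $\tr$ for the real trace, $(dH)$ for the Haar probability on the unitary group, and $\Delta(q)=\prod_{i<j}|q_i-q_j|$. Positive constants $C$ may change from line to line. Identities are often proved for large real parameters and then extended by the identity theorem.

The Riesz distribution $\cR^m_a=|V|^{a-d_m}1_{V>0}/\Gamma_m(a)$ extends to an entire function of $a$ whose values are Schwartz distributions on the Hermitian matrices \cite[Chapter~VII]{FK}. For $n>m-1$, $W_m^\beta(n,\Sigma)$ denotes the law $|\Sigma|^{-n\theta}\etr(-\Sigma^{-1}A)\cR^m_{n\theta}$; we omit the usual scale factor $\theta$. By a congruence we may take $A\sim W^\beta_m(n,\Sigma)$ and $B\sim W^\beta_m(p,I)$. The eigenvalues of $\Sigma>0$ are $\sigma_1,\dots,\sigma_m$. With $a=n\theta$ and $b=p\theta$, the $q_j$ are distributed as the eigenvalues of a matrix $F>0$ with density
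\begin{equation}\label{Fden}
\frac{\Gamma_m(a+b)}{\Gamma_m(a)\Gamma_m(b)}|\Sigma|^{b}|F|^{a-d_m}|\Sigma+F|^{-a-b}.
\end{equation}

A bounded Borel function $\chi(q)$ is called \emph{admissible} if, for some $\delta>0$, it depends only on the $q_j$ truncated to $[\delta,1/\delta]$. Regarding $\chi$ as a function of $U=F(I+F)^{-1}$, put
\[
T_{a,b}[\chi]=\frac{\chi\,|U|^{a-d_m}|I-U|^{b-d_m}}{\Gamma_m(a)\Gamma_m(b)}\,1_{0<U<I}.
\]

\begin{lemma}\label{cont}
For admissible $\chi$, $T_{a,b}[\chi]$ extends to an entire family of distributions supported in $0\le U\le I$, with the following properties.
\begin{enumerate}
\item[(i)] It is continuous under bounded pointwise convergence of $\chi$ with $\delta$ fixed.
\item[(ii)] It vanishes if $\chi=0$ on $\{q_j\le\delta\}$ and $1/\Gamma_j(a)=0$.
\item[(iii)] As the integer $s$ tends to $\infty$, $T_{a,b}[\chi1\{q_j\le2^{-s}\}]\to0$ if $a>(j-1)\theta$, and $T_{a,b}[\chi1\{q_j\ge2^{s}\}]\to0$ if $b>(m-j)\theta$.
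\end{enumerate}
\end{lemma}
\begin{proof}
By a partition of unity it suffices to work near $\diag(I_u,U',O_l)$, where $0<U'<I$. The three blocks have disjoint spectra. Hence $U=e^Z\diag(U_1,U_2,U_3)e^{-Z}$, with $Z$ skew-Hermitian and zero in the diagonal blocks, gives smooth local coordinates. In a small chart $\chi$ depends only on $U_2$. Put $V=U_3(I-U_3)^{-1}$ and $V'=(I-U_1)U_1^{-1}$. By (\ref{gam}), $T_{a,b}[\chi]$ equals
\begin{equation}\label{local}
\chi(U_2)\,\frac{\cR^l_{a-(m-l)\theta}(V)}{\Gamma_{m-l}(a)}\,
\frac{\cR^u_{b-(m-u)\theta}(V')}{\Gamma_{m-u}(b)}
\end{equation}
times a smooth function that is entire in $(a,b)$. This gives the continuation and (i). In (ii), only charts with $m-l\ge j$ contribute, and there $1/\Gamma_{m-l}(a)=0$.

By (\ref{local}) and symmetry, (iii) reduces to the following claim, where $\lambda_j$ is the $j$th largest eigenvalue. If $1\le j\le l$ and $a>(j-1)\theta$, then the continuation $\mathcal S_s$ of $1\{\lambda_j(V)\le2^{-s}\}\cR^l_a$ tends to $0$. Away from $V=0$ this follows from the same block decomposition and induction on $l$. For a test function $\psi$ supported near $0$, take a cutoff $\phi_0$ equal to $1$ near $0$ and on the support of $\psi$, and put $\phi=\phi_0-\phi_0(2\,\cdot)$. Homogeneity gives
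\[
\langle\mathcal S_s,\psi\rangle=2^{-sla}\langle\mathcal S_0,\phi_0\,\psi(2^{-s}\cdot)\rangle
+\sum_{i=0}^{s-1}2^{-ila}\langle\mathcal S_{s-i},\phi\,\psi(2^{-i}\cdot)\rangle .
\]
The brackets are uniformly bounded by the Banach--Steinhaus theorem, and each bracket in the sum tends to $0$ for fixed $i$. Since $a>0$, the claim follows.
\end{proof}

For $\Re(n+p)>m-1$, the analytic continuation of $\E\chi(q)$ is therefore
\begin{equation}\label{Edef}
\E_{n,p}[\chi]=\Gamma_m(a+b)|\Sigma|^b\bigl\langle T_{a,b}[\chi],\,|\Sigma(I-U)+U|^{-a-b}\bigr\rangle .
\end{equation}
It is linear in $\chi$ and $\E_{n,p}[1]=1$, but it need not be positive. Put $G_j(x)=\E_{n,p}[1\{q_j\le x\}]$ and $\Lambda=x(\Sigma+xI)^{-1}$. Euler's integral and transformations for ${}_2F_1$ of a matrix argument \cite[Chapter~XV]{FK} give, for $\Re a>0$,
\begin{align}
G_1(x)&=C_1|\Lambda|^a\,{}_2F_1(a,d_m-b;a+d_m;\Lambda)\nonumber\\
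&=C_1|\Lambda|^a|I-\Lambda|^b\,{}_2F_1(d_m,a+b;a+d_m;\Lambda),\label{G1}
\end{align}
where $C_1=\Gamma_m(a+b)\Gamma_m(d_m)/\{\Gamma_m(b)\Gamma_m(a+d_m)\}$. For integers $p\ge m>n$, the first line is the second formula of \cite[Corollary~2]{SH}.

\section{Positivity of the gap integrals $\Phi^{(u,l)}$}
Fix integers $u,l,N\ge0$ and a real number $\gamma\ge\theta$. In this section matrices have order $M=u+l$, and
\[
d=d_M,\qquad c=a+b+2\gamma+N .
\]
For $0<\tau<1$ and $\xi\in[\tau,1]^N$, put $\Pi(A,B)=|A-B|^\gamma|A-\tau B|^\gamma\prod_i|A-\xi_iB|$. For large $a$ and $b$, take independent $A\sim W^\beta_M(a/\theta,\Sigma)$ and $B\sim W^\beta_M(b/\theta,I)$, and define
\begin{align}
\Phi^{(u,l)}&=\E\bigl[\Pi(A,B)\,1\{q_u>1,\ q_{u+1}<\tau\}\bigr]/\Pi(\Sigma,-I)\nonumber\\
&=\frac{\Gamma_M(c)|\Sigma|^{c-a}}{\Gamma_M(a)\Gamma_M(b)\Pi(\Sigma,-I)}
\int_{q_u>1,\,q_{u+1}<\tau}\frac{|F|^{a-d}\,\Pi(F,I)}{|\Sigma+F|^{c}}\,dF .\label{Phi}
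\end{align}
Here $q_0=\infty$, $q_{M+1}=0$ and $\Phi^{(0,0)}=1$. We use the coordinates
\[
y_r=\frac{\sigma_r+\tau}{\sigma_r+1},\qquad \omega_i=\frac{\xi_i-\tau}{1-\tau},\qquad w_i=\frac{\omega_i}{1-\omega_i}.
\]
Fix $\tau_*<1$. Let $\Omega$ be the set of $X=(y,\omega,\tau)$ with $0<\tau\le\tau_*$, $y\in(\tau,1)^M$ and $\omega\in[0,1]^N$. Allowing $y\in[\tau,1]^M$ gives $\overline\Omega$, and $\partial\Omega=\overline\Omega\setminus\Omega$. Put $\epsilon(X)=\min_r\min(y_r-\tau,1-y_r)$. A function is called symmetric if it is symmetric in $y$ and in $\omega$.

\begin{lemma}\label{crude}
The function $\Phi=\Phi^{(u,l)}$ continues holomorphically to $\Re c>(M-1)\theta$ as a smooth symmetric function on $\Omega$. Locally uniformly in $(a,b)$,
\[
|\Phi|+|\nabla\Phi|\le C(\epsilon\tau)^{-C}.
\]
\end{lemma}
\begin{proof}
Write $F=H\diag(U_2^{-1},\tau U_1)H^*$ with $0<U_1<I_l$ and $0<U_2<I_u$. By (\ref{gam}), $\Phi$ is
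\[
C\,\frac{\Gamma_M(c)|\Sigma|^{c-a}\tau^{l(a-u\theta+\gamma)}}{\Gamma_u(a)\Gamma_l(b)\Pi(\Sigma,-I)}
\]
times the value of $T_{a-u\theta,\gamma+d_l}[1]\otimes T_{b-l\theta,\gamma+d_u}[1]$ on a test function. That function is a polynomial in $(U_1,U_2,\xi,\tau)$ multiplied by
\[
|I-\tau U_1|^\gamma|I-\tau U_2|^\gamma\int\bigl|H^*\Sigma H\diag(U_2,I)+\diag(I,\tau U_1)\bigr|^{-c}(dH).
\]
We have $\epsilon\le\sigma_r\le1/\epsilon$, so the last determinant is at least $\epsilon^l$ on the support. Thus each derivative of the test function is $O(\epsilon^{-C})$ within distance $\epsilon^{C}/C$ of the support. The distributions have locally bounded order, and a cutoff at that distance gives the result.
\end{proof}

Let $P(z)=z(z-\tau)(z-1)$, and write quadratic polynomials as
\[
\qd{\alpha_0,\alpha_1,\alpha_2}=P(z)\Bigl(\frac{\alpha_0}{z}+\frac{\alpha_1}{z-\tau}+\frac{\alpha_2}{z-1}\Bigr).
\]
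For a polynomial $R$, define
\[
D_R=\sum_rR(z_r)\partial_r^2+\beta\sum_{r\ne s}\frac{R(z_r)}{z_r-z_s}\partial_r,\qquad E_R=\sum_rR(z_r)\partial_r .
\]
A superscript indicates the variables on which an operator acts. If $R$ is quadratic, $h=\prod_ry_r^{\alpha_0}(y_r-\tau)^{\alpha_1}(1-y_r)^{\alpha_2}$ and $R_1=\qd{\alpha_0,\alpha_1,\alpha_2}$, then differentiation gives
\begin{equation}\label{gauge}
h^{-1}(D_P+E_R)h=D_P+E_{R+2R_1}+\sum_r\Bigl\{d\,R_1'+\frac{R_1(R_1+R-P')}{P}\Bigr\}(y_r).
\end{equation}

\begin{lemma}\label{pde}
On $\Omega$ we have $\cL\Phi=\cV\Phi$, where
\begin{align*}
\cV&=(c-d)\sum_r\Bigl\{\gamma\Bigl(y_r+\frac{\tau}{y_r}\Bigr)+\sum_i\frac{\tau+w_iy_r}{y_r+w_i}\Bigr\},\\
\cL&=-D^y_P-E^y_S-2\sum_{r,i}\frac{P(y_r)}{y_r+w_i}\partial_{y_r}-(c+N)\tau(1-\tau)\partial_\tau\\
&\quad+\sum_i\Bigl\{\theta\hat P(\omega_i)\partial_{\omega_i}^2+2\sum_{j\ne i}\frac{\hat P(\omega_i)}{\omega_i-\omega_j}\partial_{\omega_i}+e_i\partial_{\omega_i}\Bigr\},
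\end{align*}
$S=\qd{c+1-d+\gamma,\,1+a-N-2c,\,1+b-c}$ and $\hat P(\omega)=\omega(1-\omega)\{\tau+(1-\tau)\omega\}$. The coefficient $e_i$ is bounded. It equals $(\gamma+1)\tau$ at $\omega_i=0$ and $-(\gamma+1)$ at $\omega_i=1$. All expressions are extended by continuity to equal coordinates and to $\omega_i=1$.
\end{lemma}
\begin{proof}
It suffices to take $a,b$ large. Put $Y=\diag(y)$, $Z=\diag(z)$ and $q_r=(\tau-z_r)/(1-z_r)$ in (\ref{Phi}). We obtain $g\rho(y)\Phi=C\,\mathcal I$, where $C$ does not depend on $X$, $\mathcal I=(K,\rho)$, and
\begin{gather*}
K=\int|HZH^*-Y|^{-c}(dH),\qquad \rho(z)=\prod_{r,i}(z_r+w_i),\\
g=(1-\tau)^{M(c-d)}\prod_ry_r^\gamma(y_r-\tau)^{a-c}(1-y_r)^{b-c},\\
(f_1,f_2)=\int f_1f_2\,\Delta(z)^\beta\prod_rz_r^\gamma|z_r-\tau|^{a-d}|z_r-1|^{b-d}\,dz .
\end{gather*}
Here $u$ variables range over $(1,\infty)$ and $l$ over $(0,\tau)$. Put
\begin{gather*}
\hat c=c+2-d,\qquad \nu=(c-a-\gamma)+(c-b-\gamma)\tau,\qquad S_0=z(z-1),\\
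S_1=\qd{\gamma+1,\,a-d+1,\,b-d+1},\qquad S_\pm=S_1\pm(c+N)S_0,\\
S_2=\hat cP'-S_+=\qd{c+1-d-\gamma,\,1-a-N,\,c+1-b}.
\end{gather*}

We first transfer operators on $K$ from $z$ to $y$. For a quadratic $R$, let $\mathcal M_R=E_R+\frac c2\sum_rR'(z_r)$. The covariance of $|HZH^*-Y|$ under simultaneous M\"obius maps gives $(\mathcal M_R^z+\mathcal M_R^y)K=0$. The operator $\mathcal X_0=D_1$ is the radial Laplacian, so $\mathcal X_0^zK=\mathcal X_0^yK$. Let
\[
\mathcal X_1=D_z+\tfrac{\hat c}2E_1,\quad \mathcal X_2=D_{z^2}+\hat cE_z,\quad
\mathcal X_3=D_{z^3}+\tfrac{3\hat c}2E_{z^2}+\tfrac{c(c+d)}2\tr Z .
\]
Then $[\mathcal X_i,\mathcal M_{z^2}]=(4-i)\mathcal X_{i+1}+\text{const}$ for $i=0,1,2$, and hence $\mathcal X_i^zK=\mathcal X_i^yK$ for all $i$. The quadratic $R=S_+-\hat cP'/2$ has leading coefficients $(c-d)/2-\gamma$ and $\nu-c-N$. Using this $R$, we get
\begin{multline}\label{ker}
(D_P^z+E^z_{S_+})K=\bigl\{D^y_P+E^y_{S_2}+c(d+\gamma)\tr Y\\
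-c(c-\gamma)\tr Z+Mc(c+N-\nu)\bigr\}K .
\end{multline}

Next we transfer operators on $\rho$ from $z$ to $w$. Let $\tilde P(w)=-P(-w)$, and let square brackets denote divided differences. Partial fractions give
\begin{align*}
\sum_rP(z_r)\partial_{z_r}^2\rho&=2\sum_{i\ne j}\frac{\tilde P(w_i)}{w_i-w_j}\partial_{w_i}\rho+\rho\sum_{r}\sum_{i\ne j}P[z_r,-w_i,-w_j],\\
2\sum_{r\ne s}\frac{P(z_r)}{z_r-z_s}\partial_{z_r}\rho&=\sum_i\tilde P(w_i)\partial_{w_i}^2\rho+\rho\sum_i\sum_{r\ne s}P[z_r,z_s,-w_i],\\
E^z_{S_-}\rho&=\sum_iS_-(-w_i)\partial_{w_i}\rho+\rho\sum_{r,i}S_-[z_r,-w_i].
\end{align*}
The divided differences are affine, and $S_-$ has leading coefficient $3-2d-\gamma-2N$. Therefore
\begin{equation}\label{ins}
\{D_P^z+E^z_{S_-}+N(N+\gamma)\tr Z\}\rho=\mathcal B\rho,
\end{equation}
where, for a function $b_0$ of $(w,\tau)$ only,
\[
\mathcal B=\sum_i\Bigl\{\theta\tilde P(w_i)\partial_{w_i}^2+2\sum_{j\ne i}\frac{\tilde P(w_i)}{w_i-w_j}\partial_{w_i}+S_-(-w_i)\partial_{w_i}\Bigr\}+b_0 .
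\]

We now integrate by parts. The weight vanishes at all finite boundaries, and the integrand of $\mathcal I$ is $O(z_r^{-2-\gamma})$ at infinity, so no boundary terms occur. The operator $D_P+E_{S_1}$ is symmetric for $(\cdot,\cdot)$, and
\begin{multline*}
(E_{S_0}K,\rho)+(K,E_{S_0}\rho)+(a+b+\gamma)(K,\rho\tr Z)\\
-M\{a+\gamma-(a-d)\tau\}\mathcal I+\tau(1-\tau)\partial_\tau\mathcal I=0 .
\end{multline*}
Combine these two facts with (\ref{ker}) and (\ref{ins}). The terms in $\tr Z$ cancel because $c(c-\gamma)=N(N+\gamma)+(c+N)(a+b+\gamma)$. There remains
\[
\bigl\{D^y_P+E^y_{S_2}+c(d+\gamma)\tr Y+M\nu_0+(c+N)\tau(1-\tau)\partial_\tau-\mathcal B\bigr\}\mathcal I=0,
\]
where $\nu_0=N\nu-(c+N)(\gamma+N+d)\tau$.

To remove $g$, apply (\ref{gauge}) with
\[
R_1=\qd{\gamma,a-c,b-c}=-(c+\gamma+N)y^2+\nu y+\gamma\tau .
\]
We have $S_2+2R_1=S$ and $R_1+S_2-P'=\qd{c-d,-c-N,0}$. The pole at $y_r=\tau$ cancels against that of $\partial_\tau\log g$, and the constant terms cancel. Thus $\rho(y)\Phi$ is annihilated by
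\[
D_P^y+E_S^y+(\gamma+N)(c-d+N)\tr Y+\gamma(c-d)\tau\tr Y^{-1}+(c+N)\tau(1-\tau)\partial_\tau-\mathcal B .
\]
By (\ref{ins}) and $S-S_-=(c-d)(\tau-y^2)$, this operator sends $\rho(y)$ to $\cV\rho(y)$. Conjugating by $\rho(y)$ and changing $w$ to $\omega$ gives the equation, with
\[
e_i=2(N-1-\theta)\omega_i\xi_i+(1-\omega_i)^2S_-(-w_i)+\beta\sum_r\frac{\omega_i\xi_i}{\omega_i+(1-\omega_i)y_r}.\qedhere
\]
\end{proof}

We shall work in the real parameter region
\begin{equation}\label{reg}
a>(u-1)\theta,\qquad b>(l-1)\theta,\qquad c>d,
\end{equation}
where $\cV$ is bounded and nonnegative and $c-a,\,c-b>0$. For $\eta>0$, define
\[
h=\prod_r\{(y_r-\tau)(1-y_r)\}^\eta,\qquad
\Psi=\sum_{\#L=u}\Psi_L,\qquad \Psi_L=\prod_{r\in L}y_r^\eta\prod_{r\notin L}(\tau/y_r)^\eta,
\]
where $L\subset\{1,\dots,M\}$. The next lemma supplies the maximum principle and two comparison functions.

\begin{lemma}\label{maxp}
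Let $M\ge1$, and let $(a,b)$ range over a compact subset of (\ref{reg}).
\begin{enumerate}
\item[(i)] If a smooth symmetric $f$ has a local maximum at a point of $\Omega$, then $\cL f\le0$ there.
\item[(ii)] For each small $\eta$, $\cL h\le h\{C-\tau/(C\epsilon)\}$.
\item[(iii)] For each small $\eta$ there is $\kappa>0$ such that $(\cL-\cV)\Psi<0$ and $(\cL-\cV)(\tau^{-\kappa}\Psi)<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $-P(y_r)>0$ and $\hat P\ge0$. At the maximum, $\partial_{y_r}f=0$, $\hat P(\omega_i)\partial_{\omega_i}f=0$, $e_i\partial_{\omega_i}f\le0$ and $\partial_\tau f\ge0$. The singular terms of a pair of distinct coordinates therefore vanish. If $\omega_i=\omega_j$, they sum to
\[
\hat P(\omega_i)(\partial_{\omega_i}-\partial_{\omega_j})^2f+2\hat P'(\omega_i)\partial_{\omega_i}f\le0 .
\]
Equal $y$-coordinates are treated in the same way.

(ii) By (\ref{gauge}),
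\[
\frac{\cL h}{h}=-\eta(1-\tau)\sum_r\Bigl\{\frac{\tau(c-a-\eta)}{y_r-\tau}+\frac{c-b-\eta}{1-y_r}\Bigr\}+O(1).
\]

(iii) Put $\zeta=\sum_r(y_r+\tau/y_r)$, $\vartheta_r=y_r\partial_{y_r}$, $v_r=(y_r-\tau)(1-y_r)\le y_r$ and $\mu_r=2\sum_iw_i/(y_r+w_i)\in[0,2N]$. We have
\[
-P(y_r)/y_r^2=1+O(\zeta),\qquad -S(y_r)/y_r=2-d-b-\gamma-2N+O(\zeta),
\]
and $(v_r-v_s)/(y_r-y_s)=1+O(\zeta)$. Hence, on functions of $(y,\tau)$,
\begin{multline*}
\cL=\sum_r\bigl\{(1+O(\zeta))\vartheta_r^2-(b+\gamma+\mu_r+O(\zeta))\vartheta_r\bigr\}\\
-(c+N+O(\zeta))\tau\partial_\tau+\theta\sum_{r<s}(v_r+v_s)\frac{\vartheta_r-\vartheta_s}{y_r-y_s}.
\end{multline*}
Apply the nonsingular first-order terms to $\Psi_L$. Up to $O(\eta\zeta)\Psi_L$, an index in $L$ contributes at most $-\eta(b+\gamma)\Psi_L$. An index outside $L$ contributes at most $-\eta(a+\gamma)\Psi_L$, since $c+N=a+b+2\gamma+2N$. With $t=\log(y_r/y_s)$,
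\[
(\vartheta_r-\vartheta_s)\Psi=2\eta\tanh(\eta t)\sum_{\#(L\cap\{r,s\})=1}\Psi_L .
\]
For $\eta\le1/2$ we have $0\le\tanh(\eta t)\coth(t/2)\le1$, so the last sum in $\cL$ contributes at most $2\eta\theta ul\Psi$. Altogether,
\[
\cL\Psi/\Psi\le-\eta\{u(b+\gamma-l\theta)+l(a+\gamma-u\theta)\}+M\eta^2+C\eta\zeta .
\]
The expression in braces is positive by (\ref{reg}) and $\gamma\ge\theta$. Also $\cV\ge\gamma(c-d)\zeta$. Thus $(\cL-\cV)\Psi\le-\eta\Psi/C$ for small $\eta$. The factor $\tau^{-\kappa}$ adds at most $\kappa(c+N)$ to this rate.
\end{proof}

Lemma~\ref{crude} is too weak at $\partial\Omega$ and at $\tau=0$ for a direct use of the maximum principle. We carry the required control down from large parameters by the two-constants theorem \cite[Section~4.3]{Ransford}, in the following form. Let $f$ be holomorphic near the disc $|s-s_0|\le r$, with $|f|\le m_2$ on the disc and $|f|\le m_1$ on the radius $[s_0,s_0+r]$. Then
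\begin{equation}\label{two}
|f(s)|\le m_1^{1-\delta(s)}m_2^{\delta(s)},
\end{equation}
where $\delta(s)\in[0,1]$ is independent of $f$ and tends to $0$ as $s\to s_0$.

\begin{theorem}\label{pos}
Under (\ref{reg}), $\Phi^{(u,l)}\ge0$ for all $\Sigma>0$, $0<\tau<1$ and $\xi\in[\tau,1]^N$.
\end{theorem}
\begin{proof}
We prove a stronger statement by induction on $M$. The function $\Phi$ extends continuously to $\overline\Omega$, with
\begin{equation}\label{bd}
\begin{split}
\Phi^{(u,l)}(a,b;1,y')&=\frac{\Gamma(c-b)}{\Gamma(a)}\Phi^{(u-1,l)}(a-\theta,b;y'),\\
\Phi^{(u,l)}(a,b;\tau,y')&=\frac{\Gamma(c-a)}{\Gamma(b)}\Phi^{(u,l-1)}(a,b-\theta;y'),
\end{split}
\end{equation}
where $y'=(y_2,\dots,y_M)$ and a term with a negative index is zero. Moreover, uniformly on compact subsets of (\ref{reg}) and for small $\eta,\alpha>0$,
\begin{equation}\label{hyp}
0\le\Phi\le C\Psi,\qquad |\Phi(X)-\Phi(X')|\le C\min(\tau,\tau')^{-C}\|X-X'\|^\alpha .
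\end{equation}

The case $M=0$ is trivial, so let $M\ge1$. The parameters on the right of (\ref{bd}) again satisfy (\ref{reg}), and the gamma ratios of nonzero terms are positive. By symmetry these formulas define a function $\varphi$ on $\partial\Omega$. They agree where two faces meet, since both reduce there to the same function of order $M-2$. By induction $\varphi$ satisfies (\ref{hyp}) on each face, and hence on $\partial\Omega$.

Enlarge the given compact set to contain the segments $(a+s,b+s)$, $0\le s\le s_1+1$, with $s_1$ large. Fix a small $\eta\le1/(2M)$ and $\kappa$ as in Lemma~\ref{maxp}. Call a parameter in this set \emph{good} if $\Phi$ extends continuously with boundary values $\varphi$, and $\tau^\kappa\Phi/\Psi\to0$ uniformly as $\tau\to0$.

\smallskip\noindent\emph{Step 1. Large parameters are good.}
Let $A_0,B_0$ have identity scale. By congruence we may take
\[
A=(Y-\tau I)^{1/2}A_0(Y-\tau I)^{1/2},\qquad B=(I-Y)^{1/2}B_0(I-Y)^{1/2}
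\]
in (\ref{Phi}), with denominator $\Pi(Y-\tau I,Y-I)$. The event states that $A-B$ and $A-\tau B$ both have signature $(u,l)$. The quotient under the expectation is continuous on $\overline\Omega$ and bounded by $(\|A_0\|+\|B_0\|)^{M(2\gamma+N)}$, so $\Phi$ is continuous.

At $y_1=1$ the first row and column of $B$ vanish. The entry $(A_0)_{11}$ is a gamma variable with shape $a$, independent of its Schur complement, which is Wishart with parameter $a-\theta$. This gives the first formula in (\ref{bd}), and the second is symmetric to it.

Order the $\sigma_r$ decreasingly, and let $\lambda=\|A_0\|\|B_0^{-1}\|+\|B_0\|\|A_0^{-1}\|$. The minimax principle gives $\lambda^{-1}\le q_r/\sigma_r\le\lambda$. On the event, therefore, $y_r\ge(1+\lambda)^{-1}$ for $r\le u$, and $\tau/y_r\ge(1+\lambda)^{-1}$ for $r>u$. Its indicator is at most $(1+\lambda)\Psi$. Hence $\Phi\le C\Psi$.

\smallskip\noindent\emph{Step 2. At good parameters, $0\le\Phi\le C\Psi$ with a uniform constant.}
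Take $C$ with $\varphi\le C\Psi$, and let $t>0$. Both
\[
\Phi-C\Psi-t\tau^{-\kappa}\Psi\qquad\text{and}\qquad-\Phi-t\tau^{-\kappa}\Psi
\]
are negative on $\partial\Omega$ and for small $\tau$. Both satisfy $(\cL-\cV)f>0$. By Lemma~\ref{maxp}(i) neither has a positive maximum. Let $t\to0$.

\smallskip\noindent\emph{Step 3. A uniform boundary estimate.}
Let $\hat X\in\partial\Omega$ be obtained from $X$ by moving one coordinate $y_r$ through the distance $\epsilon(X)$. We show that at good parameters
\begin{equation}\label{hold}
|\Phi(X)-\varphi(\hat X)|\le C\tau^{-C}\epsilon^{\alpha}
\end{equation}
for some uniform $C,\alpha>0$.

Let $\mathbf p(X)$ consist of $\tau$, the first $M$ power sums of $y$, and the first $N$ power sums of $\omega$. Roots are H\"older continuous in their power sums, so $\varphi$ is H\"older continuous in $\mathbf p$. Fix $X^0\in\partial\Omega$ with last coordinate $\tau_0$. The operator $\cL$ maps symmetric polynomials to bounded functions, so $\cL\|\mathbf p-\mathbf p(X^0)\|^2\le C$.

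Consider the region $\tau\ge\tau_0/2$, $\epsilon\le c_0\tau_0$, where $c_0$ is a small constant. Since $h\ge\epsilon$, Lemma~\ref{maxp}(ii) gives $\cL h\le-\tau_0/C$ there. Thus
\[
f=\|\mathbf p-\mathbf p(X^0)\|^2+C'h/\tau_0
\]
satisfies $\cL f\le-1$ for large $C'$. For $0<\alpha'<1$, concavity gives $\cL f^{\alpha'}\le-\alpha'f^{\alpha'-1}\le-\tau_0/C$. For small $\alpha'$ and large $C$, the functions
\[
\pm\{\Phi-\varphi(X^0)\}-C\tau_0^{-C}f^{\alpha'}
\]
are nonpositive on $\epsilon=0$ by H\"older continuity. They are nonpositive on $\epsilon=c_0\tau_0$ and on $\tau=\tau_0/2$ by Step~2. Their images under $\cL$ are positive, because $\cV\Phi$ is bounded. Hence they are nonpositive in the region. Taking $X^0=\hat X$ and using $h\le\epsilon^\eta$ proves (\ref{hold}) for $\epsilon\le c_0\tau$. For larger $\epsilon$ it follows from Step~2.

\smallskip\noindent\emph{Step 4. All parameters are good.}
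On one segment $(a+s,b+s)$, let $s_0$ be the infimum of the $s\ge0$ for which $[s,s_1+1]$ is good. Then $s_0\le s_1$ by Step~1. The uniform bounds of Steps~2 and~3 pass to the limit, so $s_0$ is good.

Suppose $s_0>0$. For fixed $X\in\Omega$, both $\Phi(X)/\Psi(X)$ and $\Phi(X)-\varphi(\hat X)$ are holomorphic in $s$ on a disc about $s_0$ that does not depend on $X$. They are bounded there by $C(\epsilon\tau)^{-C}$, by Lemma~\ref{crude} and $\Psi\ge\tau$. For real $s<s_0$ near $s_0$, (\ref{two}) gives
\[
|\Phi|\le C(\epsilon\tau)^{-C\delta(s)}\Psi,\qquad |\Phi(X)-\varphi(\hat X)|\le C\tau^{-C}\epsilon^{\alpha/2},
\]
with $C$ independent of $s$. The second bound gives the boundary values. Choose $k\ge1$ with $k\alpha/2\ge C+1$. Where $\epsilon\le\tau^k$, that bound and $\Psi(\hat X)\le2\Psi(X)$ give $\Phi=O(\Psi)$. Where $\epsilon>\tau^k$, the first bound gives $|\Phi|\le C\tau^{-C(k+1)\delta(s)}\Psi$. Hence every $s$ close enough to $s_0$ is good, a contradiction.

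\smallskip\noindent\emph{Step 5. The H\"older bound.}
Put $r=\|X-X'\|$, and let $C$ be the exponent in Lemma~\ref{crude}. If $\epsilon\ge r^{1/(2C)}$ at both points, use the gradient bound along the segment joining them; note that $\epsilon$ is concave. Otherwise $\epsilon=O(r^{1/(2C)})$ at both points, and we use (\ref{hold}) and the H\"older bound for $\varphi$. This proves (\ref{hyp}) and completes the induction. Since $\tau_*<1$ was arbitrary, the theorem follows.
\end{proof}

\section{Exact distribution of the interior eigenvalues}
We return to matrices of order $m$, and put
\[
J=\{j\in\{1,\dots,m\}:\ m-p<j<n+1\}.
\]
For integer degrees of freedom, these are the indices of the finite nonzero roots.

\begin{theorem}\label{main}
Let $\beta\in\{1,2,4\}$, $n,p>0$ and $n+p>m-1$, with $n+p>m$ if $\beta=1$. Suppose that $J=\{u+1,\dots,u+k\}$ is nonempty. Then, for every $\Sigma>0$, the function
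\[
(x_j)_{j\in J}\mapsto\E_{n,p}[1\{q_j\le x_j\ \text{for all }j\in J\}]
\]
is the distribution function of a probability density on $\{x_1>\dots>x_k>0\}$. The density is (\ref{joint}) below.
\end{theorem}
\begin{proof}
Put $M=m-k$, $l=M-u$, $a=(n-k)\theta$, $b=(p-k)\theta$ and $c=(n+p)\theta$. Let $Q=\diag(x_1,\dots,x_k)$. Partition $H^*\Sigma H$ into blocks $\Sigma_{ij}$, with $\Sigma_{11}$ of order $k$, and set
\[
\Sigma'=\Sigma_{22}-\Sigma_{21}(\Sigma_{11}+Q)^{-1}\Sigma_{12}.
\]
The eigenvalues of $\Sigma'$ lie between the extreme eigenvalues of $\Sigma$, and
\[
|H^*\Sigma H+\diag(Q,F')|=|\Sigma_{11}+Q|\,|\Sigma'+F'| .
\]
For large $n$ and $p$, integrate (\ref{Fden}) over the eigenvalues outside $J$. By (\ref{gam}) and $n\theta-d_m=a-d_M$, the density of $(q_j)_{j\in J}$ is
\begin{multline}\label{joint}
f(x)=\frac{C_2\,\Gamma_m(c)|\Sigma|^{p\theta}}{\Gamma_M(c)\Gamma_k(n\theta)\Gamma_k(p\theta)}\,|Q|^{n\theta-d_m}\Delta(x)^\beta\\
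\times\int\frac{\prod_{i=1}^k|\Sigma'+x_iI|^\beta}{|\Sigma_{11}+Q|^c\,|\Sigma'|^{c-a}}\ \Phi^{(u,l)}(a,b;\Sigma'/x_1)\,(dH),
\end{multline}
where $C_2>0$ depends only on $m,k,\beta$. For $k\ge2$ we take $\gamma=\beta$ and $\tau=x_k/x_1$, and $\xi$ lists each of $x_2/x_1,\dots,x_{k-1}/x_1$ exactly $\beta$ times. For $k=1$ we take $\gamma=\theta$, $N=0$ and $\tau=1$.

The value at $\tau=1$ is the limit as $\tau\uparrow1$, also after continuation. Indeed, (\ref{Phi}) has the form (\ref{Edef}) with exponent $-c$ and the additional factor $\Pi(U,I-U)$. Near $\tau=1$, a cutoff in each eigenvalue splits this factor into an admissible function and a function that is smooth in $(U,\tau)$. Lemma~\ref{cont}(i) then applies.

Thus $f$ is holomorphic for $\Re(n+p)>m-1$, locally uniformly in $x$. Consequently
\begin{equation}\label{id}
\E_{n,p}[\chi]=\int\chi f\,dx
\end{equation}
for bounded Borel functions $\chi$ of $(q_j)_{j\in J}$ with compact support in the open ordered cone.

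The conditions $n>u+k-1$ and $p>m-u-1$ are the first two inequalities of (\ref{reg}). If $k\ge2$, they imply $c>(M+2)\theta>d_M$. If $k=1$, then $c>d_M$ means $n+p>m-2+1/\theta$, which holds by assumption. The gamma factors in (\ref{joint}) are positive. Hence $f\ge0$ by Theorem~\ref{pos}.

Finally, let $\chi$ be $1$ or the indicator in the statement, and put
\[
\chi_{s,s'}=\chi\,1\{q_{u+k}>2^{-s},\ q_{u+1}<2^{s'}\}.
\]
Ties among the $q_j$, $j\in J$, contribute zero for large parameters, and hence always. By Lemma~\ref{cont}(i) and monotone convergence, (\ref{id}) holds for $\chi_{s,s'}$. Let $s\to\infty$ and then $s'\to\infty$, using Lemma~\ref{cont}(iii). We obtain (\ref{id}) for $\chi$, and $\chi=1$ gives $\int f=1$.
\end{proof}

For the converse, write again $a=n\theta$ and $b=p\theta$. The value $G_j(x)$ is a smooth symmetric function $g^m_j(a,b;t)$ of $t_i=x/(x+\sigma_i)$. Set $g^m_0=0$ and $g^m_{m+1}=1$. Exchanging $A$ and $B$ gives
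\begin{equation}\label{sym}
g^m_j(a,b;t)=1-g^m_{m+1-j}(b,a;1-t).
\end{equation}
The following lemma lowers the dimension. Its proof shows that every $g_j^m$ satisfies the system of Muirhead~\cite{Muirhead}, and reduces that system to first order as in \cite{HTT}.

\begin{lemma}\label{face}
Let $\Re(a+b)>(m-1)\theta$, and let $t'=(t_2,\dots,t_m)$ have distinct entries in $(0,1)$. Then
\begin{align*}
\lim_{t_1\to0}g^m_j(a,b;t)&=g^{m-1}_{j-1}(a-\theta,b;t')\quad\text{if }\Re a>0,\\
\lim_{t_1\to1}g^m_j(a,b;t)&=g^{m-1}_{j}(a,b-\theta;t')\quad\text{if }\Re b>0 .
\end{align*}
\end{lemma}
\begin{proof}
By (\ref{sym}) it suffices to prove the first limit. For large real parameters it follows from the Schur complement argument of Step~1 above. By Vitali's theorem, we only need $g=g_j^m$ to stay bounded as $t_1\to0$, locally uniformly in $(a,b)$.

For large $a,b$, let $A$ and $B$ have inverse scales $\Lambda=\diag(t)$ and $I-\Lambda$. Then $g=\E\chi$, where $\chi$ indicates that $A-B$ has fewer than $j$ positive eigenvalues. After tilting by $\etr\{\Theta(A-B)\}$ with $\Theta$ small, the two matrices remain independent, with means $a(\Lambda-\Theta)^{-1}$ and $b(I-\Lambda+\Theta)^{-1}$. The product of these two inverses equals their sum. Hence
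\begin{equation}\label{res}
\E[BA-aB-bA\mid A-B]=0 .
\end{equation}

Put $\tilde A=A-\E A$, $\tilde B=B-\E B$ and $\mathcal D_i=t_i(1-t_i)\partial_i$. Add $\alpha W$ and $\alpha'W$ to the two inverse scales. Differentiation in $\alpha$ and $\alpha'$ at $0$ inserts the factors $-\tr W\tilde A$ and $-\tr W\tilde B$. If $W$ is the $i$th diagonal matrix unit, $t_i$ becomes $(t_i+\alpha)/(1+\alpha+\alpha')$. If $W$ has only the entries $(i,k)$ and $(k,i)$, of modulus one, then to second order $t_i$ moves by $\{\alpha(1-t_i)-\alpha't_i\}^2/(t_i-t_k)$, and likewise for $t_k$. Therefore
\begin{gather*}
\E\chi\tilde A_{ii}=-(1-t_i)\partial_ig,\qquad \E\chi\tilde B_{ii}=t_i\partial_ig,\qquad \E\chi\tilde B_{ii}\tilde A_{ii}=-\partial_i\mathcal D_ig,\\
\E\chi\,\Re(\tilde B_{ik}\tilde A_{ki})=-\theta\,\frac{\mathcal D_ig-\mathcal D_kg}{t_i-t_k}.
\end{gather*}
The $(i,i)$ entry of (\ref{res}) now gives
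\[
\mathcal D_i^2g=\{a(1-t_i)-bt_i\}\mathcal D_ig-\theta t_i(1-t_i)\sum_{k\ne i}\frac{\mathcal D_ig-\mathcal D_kg}{t_i-t_k},
\]
and this persists for all parameters.

By induction on the order, every derivative of $g$ in the $\mathcal D_i$ is a combination of the square-free ones, with coefficients regular at $t_1=0$. Let $\mathbf g$ list $\prod_{i\in L}\mathcal D_i\,g$ for $L\subset\{2,\dots,m\}$. With $s=\log\{t_1/(1-t_1)\}$,
\[
\frac{d}{ds}\begin{pmatrix}\mathbf g\\ \mathcal D_1\mathbf g\end{pmatrix}
=\left\{\begin{pmatrix}O&I\\O&aI\end{pmatrix}+O(e^s)\right\}\begin{pmatrix}\mathbf g\\ \mathcal D_1\mathbf g\end{pmatrix}.
\]
For $\Re a>0$ the unperturbed system has a bounded fundamental matrix on $s\le0$. Gronwall's inequality gives the required bound.
\end{proof}

\begin{theorem}\label{conv}
Let $\beta\in\{1,2,4\}$, $n,p>0$, $n+p>m-1$ and $1\le j\le m$. Suppose $n\le j-1$. If $n$ is an integer, or if $\beta=4$ and $2n$ is an integer, then $G_j\equiv1$. Otherwise $G_j(x)$ is unbounded as a function of $(x,\Sigma)$. The same holds when $p\le m-j$, with $p$ in place of $n$ and $G_j\equiv0$ in place of $G_j\equiv1$.
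\end{theorem}
\begin{proof}
By (\ref{sym}) we may assume $n\le j-1$, so that $p>m-j$. The listed values of $n$ are exactly those with $1/\Gamma_j(n\theta)=0$. At these values $1-G_j=0$ by Lemma~\ref{cont}(ii).

In the remaining case $r=\lceil n\rceil\le j-1$. Suppose that $g^m_j$ is bounded. By Lemma~\ref{face}, send $m-j$ variables successively to $1$, and then $r$ variables to $0$. It follows that $g^{m'}_{m'}(a',b';\cdot)$ is bounded, where
\[
m'=j-r\ge1,\qquad a'=(n-r)\theta<0,\qquad b'=(p-m+j)\theta>0 .
\]
Moreover $a'+b'>(m'-1)\theta$, and $1/\Gamma_{m'}(a')\ne0$ by (\ref{gam}). By (\ref{sym}) and (\ref{G1}), $1-g^{m'}_{m'}$ is a nonzero constant times
\[
|\Lambda|^{a'}|I-\Lambda|^{b'}\,{}_2F_1(d_{m'},a'+b';b'+d_{m'};I-\Lambda).
\]
The series has positive terms and begins with $1$. Since $a'<0$, the product is unbounded as $\Lambda\to O$, a contradiction.
\end{proof}

Under the assumptions on $n+p$ in Theorem~\ref{main}, therefore, $G_j$ is the distribution function of a law on $(0,\infty)$ for every $\Sigma$ if and only if $j\in J$.

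\section{Numerical example}
Take $\beta=2$, $m=3$, $n=p=3/2$ and $\Sigma=I$. Neither Wishart matrix exists, and $J=\{2\}$. Put $x=\tan^2(\phi/2)$. In this variable the eigenvalue weight is $\sin^{-2}\phi$. The continued Gram matrix of $1,\cos\phi,\sin^2\phi$ on $(0,\phi)$ is
\[
W(\phi)=\begin{pmatrix}-\cot\phi&-1/\sin\phi&\phi\\-1/\sin\phi&-\cot\phi-\phi&\sin\phi\\ \phi&\sin\phi&(\phi-\sin\phi\cos\phi)/2\end{pmatrix},
\]
and that on $(0,\pi)$ is
\[
W_0=\pi\begin{pmatrix}0&0&1\\0&-1&0\\1&0&1/2\end{pmatrix}.
\]
By Andr\'eief's identity, the generating function of the number of roots below $x$ is $\det\{I+(s-1)W_0^{-1}W(\phi)\}$. This gives $G_3(x)=1-G_1(1/x)$ and
\begin{align*}
\pi^3G_1&=\phi^3+\tfrac32\phi^2\cot\phi-\tfrac12(5+\cos^2\phi)\phi+\tfrac32\sin\phi\cos\phi,\\
\pi^3G_2&=3\pi\phi^2-2\phi^3+3\phi(\pi-\phi)\cot\phi+\tfrac12(5+\cos^2\phi)(2\phi-\pi)-3\sin\phi\cos\phi .
\end{align*}
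Table~\ref{tab} lists rounded values. The functions for the two extreme roots leave $[0,1]$, whereas $G_2$ increases from $0$ to $1$, as Theorem~\ref{main} requires.

\begin{table}[ht]
\centering
\caption{$G_j(x)$ for $\beta=2$, $m=3$, $n=p=3/2$, $\Sigma=I$}\label{tab}
\begin{tabular}{crrrr}
\hline
$\phi$&$x$&$G_1$&$G_2$&$G_3$\\
\hline
$\pi/6$&0.072&$-0.0000$&0.0677&1.2593\\
$\pi/3$&0.333&$-0.0000$&0.2512&1.0245\\
$\pi/2$&1.000&$-0.0017$&0.5000&1.0017\\
$2\pi/3$&3.000&$-0.0245$&0.7488&1.0000\\
$5\pi/6$&13.928&$-0.2593$&0.9323&1.0000\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We determined which eigenvalues of a beta $F$-matrix keep a probability law, for all covariances, when both degrees of freedom are real. For $n+p>m-1$, with $n+p>m$ in the real case, they are the $q_j$ with $m-p<j<n+1$, and their joint density is (\ref{joint}). In the real strip $m-1<n+p\le m$, the set $J$ has at most one element. Theorem~\ref{conv} holds there, but we have not proved existence, because the potential $\cV$ is no longer positive. Values of $\beta$ other than $1,2,4$ are not treated.

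\begin{thebibliography}{99}
\bibitem{Chikuse} Y. Chikuse, Asymptotic expansions for the joint and marginal distributions of the latent roots of $S_1S_2^{-1}$, Ann. Inst. Statist. Math. 29 (1977) 221--233.
\bibitem{DG} J. A. D\'iaz-Garc\'ia and R. Guti\'errez-J\'aimez, Doubly singular matrix variate beta type I and II and singular inverted matricvariate $t$ distributions, J. Korean Statist. Soc. 38 (2009) 297--303.
\bibitem{DE} A. Dubbs and A. Edelman, The beta-MANOVA ensemble with general covariance, Random Matrices Theory Appl. 3 (2014) 1450002.
\bibitem{FK} J. Faraut and A. Kor\'anyi, Analysis on Symmetric Cones, Oxford University Press, 1994.
\bibitem{Gindikin} S. G. Gindikin, Invariant generalized functions in homogeneous domains, Funct. Anal. Appl. 9 (1975) 50--52.
\bibitem{HTT} H. Hashiguchi, N. Takayama and A. Takemura, Distribution of ratio of two Wishart matrices and evaluation of cumulative probability by holonomic gradient method, arXiv:1610.09187.
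\bibitem{Kaneko} J. Kaneko, Selberg integrals and hypergeometric functions associated with Jack polynomials, SIAM J. Math. Anal. 24 (1993) 1086--1110.
\bibitem{Khatri} C. G. Khatri, Some distribution problems connected with the characteristic roots of $S_1S_2^{-1}$, Ann. Math. Statist. 38 (1967) 944--948.
\bibitem{LT} E. Langmann and K. Takemura, Source identity and kernel functions for Inozemtsev-type systems, J. Math. Phys. 53 (2012) 082105.
\bibitem{Muirhead} R. J. Muirhead, Systems of partial differential equations for hypergeometric functions of matrix argument, Ann. Math. Statist. 41 (1970) 991--1001.
\bibitem{Nagoya} H. Nagoya, Hypergeometric solutions to Schr\"odinger equations for the quantum Painlev\'e equations, J. Math. Phys. 52 (2011) 083509.
\bibitem{Ransford} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.
\bibitem{SH1} K. Shimizu and H. Hashiguchi, Heterogeneous hypergeometric functions with two matrix arguments and the exact distribution of the largest eigenvalue of a singular beta-Wishart matrix, J. Multivariate Anal. 183 (2021) 104714.
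\bibitem{SH} K. Shimizu and H. Hashiguchi, Expressing the largest eigenvalue of a singular beta $F$-matrix with heterogeneous hypergeometric functions, Random Matrices Theory Appl. 11 (2022) 2250005; arXiv:2004.09833.
\bibitem{Sokal} A. D. Sokal, When is a Riesz distribution a complex measure?, Bull. Soc. Math. France 139 (2011) 519--534.
\bibitem{Uhlig} H. Uhlig, On singular Wishart and singular multivariate beta distributions, Ann. Statist. 22 (1994) 395--405.
\end{thebibliography}
\end{document}
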